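# Branch-Width and the Gap of the Odd Cocircuit Relaxation for Binary Matroids

Claude

*Autonomous unpublished manuscript*

We measure how far the odd cocircuit relaxation can be from the cycle polytope of a decomposable binary matroid. For matroids with at most $m$ elements and branch-width at most $k$, the largest integrality gap for the nearest cycle problem is shown to lie between $\Omega\big(m^{1-45\sqrt{(\log k)/k}}\big)$ and $m^{1-1/(8k)}$. Thus a gap of order $m$, the worst possible, already occurs at polylogarithmic branch-width. For matroids glued along a tree by 2-sums and 3-sums from pieces with at most $s$ elements, the worst exponent is $1-\Theta(1/\log s)$. We also show that for every $\varepsilon>0$ there are arbitrarily large matroids of bounded branch-width for which $t$ rounds of the Lasserre hierarchy leave a gap of at least $m^{1-\varepsilon}/t^2$.

## 1. Introduction

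Consider a binary matroid $M$ whose ground set $E$ has $m$ elements. We identify subsets of $E$ with their incidence vectors and write $P(M)$ for the convex hull of the cycles of $M$. The **odd cocircuit relaxation** $Q(M)\supseteq P(M)$ consists of the $x\in[0,1]^E$ satisfying

$$\sum_{e\in F}(1-x_e)+\sum_{e\in C\setminus F}x_e\ge 1\qquad\text{for all cocircuits } C \text{ and all } F\subseteq C,\ |F| \text{ odd}. \tag{1.1}$$

Up to an additive constant, any linear objective to be minimized can be written on the unit cube as

$$d(x)=\sum_{e\in E}w_e\,|x_e-z_e|,\qquad w\ge0,\quad z\in\{0,1\}^E. \tag{1.2}$$

Minimizing (1.2) over $P(M)$ is the **nearest cycle problem**. It includes the $T$-join problem, the problem of making a graph bipartite by deleting edges, and maximum likelihood decoding. The **gap** $\gamma(M)$ is the least $\gamma\ge1$ such that $\min_{P(M)}d\le\gamma\min_{Q(M)}d$ for all $w$ and $z$.

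Barahona and Grötschel [2], using a theorem of Seymour [19], proved that $P(M)=Q(M)$ exactly when $M$ has no $F_7^*$, $M(K_5)^*$, or $R_{10}$ minor. Grötschel and Truemper [12] explained this by decomposition. They showed that both polytopes commute with 2-sums and Y-sums, so that exactness passes from the pieces to the whole. They also gave separation and optimization algorithms for sums in which finitely many of the pieces are arbitrary. For unrestricted $M$ the separation problem is NP-hard, by Puchert and Tillmann [18].

We ask how much of the polyhedral theory in [12] survives when the pieces are not exact and the sums have higher order. Does decomposability at least keep $\gamma(M)$ small?

With $r$ the rank function, put $\kappa(X)=r(X)+r(E\setminus X)-r(E)$. A **$(k,s)$-decomposition** of $M$ is a tree with leaf set $E$ and maximum degree at most $s$ such that $\kappa(X)\le k-1$ whenever $X$ is the set of leaves on one side of an edge. The **branch-width** of $M$ is the least $k$ for which a $(k,3)$-decomposition exists. Given such a tree, dynamic programming solves the nearest cycle problem in time $2^{O(k)}m^{O(1)}$; see Kashyap [13]. Let $\Gamma(k,m)$ be the largest gap of a binary matroid with at most $m$ elements and branch-width at most $k$.

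Experience with graphs suggests a small gap. For the cographic matroid of a graph, Garg, Vazirani, and Yannakakis [8] obtain $\gamma=O(\log m)$ by a reduction to multicuts in a double cover. The same reduction and the multicut theorem of Friedrich, Issac, Kumar, Mallek, and Zeif [7] give a bound logarithmic in the tree-width and independent of $m$. Our main result shows that binary matroids behave very differently.

**(1.3) Theorem.** *For all $k\ge2$ and $m\ge2$,*

$$\frac1{5000}\,m^{1-45\sqrt{(\log k)/k}}\ \le\ \Gamma(k,m)\ \le\ m^{1-1/(8k)}.$$

Substituting for $k$, we locate the branch-width at which the relaxation becomes as bad as it can be.

**(1.4) Corollary.** *There are binary matroids with at most $m$ elements, branch-width $O(\log^2m\,\log\log m)$, and gap $\Omega(m)$. For fixed $\delta>0$, a gap of $\delta m$ requires branch-width $\Omega(\log m)$.*

Likewise, the gap reaches $m^{1-o(1)}$ at branch-width $\log m$, where dynamic programming is still polynomial.

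For the sums of [12] we obtain matching bounds. Suppose pieces with at most $s$ elements are glued along a tree by 2-, $\triangle$-, and Y-sums, each sum joining two of the pieces. The result has a $(3,s)$-decomposition.

**(1.5) Theorem.** *Let $s\ge3$. Every binary matroid with a $(3,s)$-decomposition has gap at most $m^{1-1/(9\log 2s)}$. There are arbitrarily large matroids, built by 2-sums from binary pieces with at most $s$ elements, that have gap at least $m^{1-10/\log s}$.*

The second half of (1.5) is obtained by a familiar method, namely repeated concatenation of codes (Forney [6]). Composition is used in the same way to separate integral from fractional covers by Gilmer, Saks, and Srinivasan [10]. Distances of codes generated on trees are studied by Sommers, Huse, and Gullans [20]. The best bound we know how to derive from such earlier work is $\Gamma(k,m)\ge m^{1-O(1/\log k)}$ for large $m$. The first half of (1.5) shows that 2-sums and 3-sums of pieces of size $k$ can do no better, and that they need pieces of size $m^{\Omega(1)}$ to produce a linear gap.

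Theorem (1.3) therefore requires another construction. Ours borrows the idea of protecting different symbols to different degrees from Blokh and Zyablov [3] and Albanese *et al.* [1]. It uses nested Reed–Solomon codes as in the polarization kernels of Mori and Tanaka [17]. The new step is a rearrangement of coefficients that reproduces, at every level, an interface of the same size and shape.

The gap also resists semidefinite strengthening. Let $\gamma_t(M)$ be the gap left by $t$ rounds of the Lasserre hierarchy [16] applied to $Q(M)$; the definition is in Section 6.

**(1.6) Theorem.** *For every $\varepsilon>0$ there are a number $k$ and arbitrarily large binary matroids $M$ of branch-width at most $k$ such that $\gamma_t(M)\ge m^{1-\varepsilon}/t^2$ for all $t\ge1$.*

The closest earlier lower bounds are those of Ghazi and Lee [9] for random low-density codes. In (1.6) the branch-width is bounded, and the hierarchy starts from the inequalities of all cocircuits, however large.

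The paper is arranged as follows. Section 2 relates the gap to circuits and cocircuits through one element and treats 2-sums. Section 3 contains the new construction, and Section 4 derives the lower bound of (1.3) from it. The upper bounds are proved in Section 5, and Theorem (1.6) in Section 6.

We write $\log$ for the logarithm to base 2 and $|x|$ for the number of ones in a binary vector $x$. A **functional** is a $GF(2)$-linear map to $GF(2)$. The cycles and the cocycles of $M$ are orthogonal complements in $GF(2)^E$, and we specify matroids by their cycle spaces. The function $\kappa$ is submodular and invariant under duality. It equals the dimension of the projection of the cycle space on $X$ minus the dimension of the space of cycles contained in $X$.

## 2. Circuits, Cocircuits, and 2-Sums

A large gap arises from an element that lies in no short circuit and no short cocircuit.

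**(2.1) Lemma.** *Let $e_0$ be neither a loop nor a coloop of $M$. Suppose that a shortest circuit through $e_0$ has $c+1$ elements, and that a shortest cocircuit through $e_0$ has $c^*+1$ elements. Then $\gamma(M)\ge cc^*/(m-1)$.*

*Proof.* This is trivial for $c^*=1$, so let $c^*\ge2$. Take $z=\{e_0\}$, $w_{e_0}=c$, and all other weights 1. Then $d\ge c$ on every cycle.

Put $x_{e_0}=1$, $x_e=0$ on coloops, and $x_e=1/c^*$ elsewhere. Then $d(x)\le(m-1)/c^*$, and it remains to check (1.1). It holds when $C$ is a coloop, and it holds for $F=\{e_0\}$ by the definition of $c^*$. In every other case $F$ has an element $f\ne e_0$, which contributes $1-1/c^*$. Also $C$ has an element outside $\{e_0,f\}$, which contributes at least $1/c^*$. ∎

An **encoding** on a set $X$ is a subspace $Z\subseteq GF(2)^X$ together with a surjective linear map $\pi$ from $Z$ to a binary vector space $\Sigma$. A vector $v\in GF(2)^X$ **reads** the functional $\varphi$ on $\Sigma$ if $v\cdot x=\varphi(\pi(x))$ for all $x\in Z$. Note that $v$ reads some functional, necessarily unique, if and only if $v$ is orthogonal to $\ker\pi$.

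The next lemma is the Gilbert–Varshamov argument in the two-sided form of Calderbank and Shor [4].

**(2.2) Lemma.** *If $N\ge\max\{3K,21\}$, there is an encoding on $N$ elements with $\dim\Sigma=K$ such that every nonzero vector of $Z$, and every nonzero vector orthogonal to $\ker\pi$, has more than $N/25$ ones.*

*Proof.* Partition the coordinates into $I_1,I_2,I_3$ with $|I_2|=K$ and $|I_1|,|I_3|\ge\lfloor N/3\rfloor$. For a uniformly random invertible binary matrix $A$, put $Z=\{x\mid (Ax)_{I_1}=0\}$ and $\pi(x)=(Ax)_{I_2}$. Then $v$ is orthogonal to $\ker\pi$ exactly when $(A^{-T}v)_{I_3}=0$.

A fixed nonzero vector lies in either one of the two spaces with probability at most $2^{-\lfloor N/3\rfloor}$. The binary entropy of $1/25$ is below $1/4$, so at most $2^{N/4}$ vectors have $N/25$ or fewer ones. The probability of failure is thus at most $2\cdot2^{N/4-(N-2)/3}<1$. ∎

Take $K=1$ and adjoin $\pi(x)$ as a new coordinate $e_0$. This gives the cycle space of a matroid $R_N$ on $N+1$ elements with $c,c^*\ge N/25$. By (2.1),

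$$\gamma(R_N)\ge N/625\qquad(N\ge21). \tag{2.3}$$

*Proof of the lower bound in (1.5).* We may assume $s>1024$, since otherwise the exponent is not positive. Let $N=s-1$, and let $M_1$ be the connected component of $R_N$ containing $e_0$. Obtain $M_{d+1}$ from $M_1$ by forming, at each element other than $e_0$, a 2-sum with a copy of $M_d$ along the element $e_0$ of that copy.

A circuit or cocircuit of $M_{d+1}$ through $e_0$ arises from one of $M_1$ by substituting, for each of its other elements, a circuit or cocircuit through the connecting element of the corresponding copy; see [12, Section 2]. So $M_d$ has $c,c^*\ge(N/25)^d$ and $m-1\le N^d$. Hence $m$ grows without bound, and

$$\gamma(M_d)\ge(N/625)^d\ge(m-1)^{1-\log625/\log N}.$$

Since $\log 625/\log N<10/\log s$, the claim follows for large $d$. ∎

## 3. A Doubling Construction

Each stage of the preceding proof loses a constant factor. We now describe a stage that doubles the number of elements and multiplies both distances by almost 2.

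Fix an integer $j\ge8$. Let $\mathbb F$ be the field with $2^b$ elements, where

$$b=\lceil\log 2j\rceil,\qquad \rho=2-4/j,\qquad K=4j^2b. \tag{3.1}$$

For $n\le2j$, fix $n$ distinct points of $\mathbb F$. Every word in $\mathbb F^n$ is the list of values at these points of a unique polynomial $\sum_{r=1}^nf_rT^{n-r}$. We call $f_r$ the **$r$th coefficient** of the word. A functional on $\mathbb F^n$ is a sum of functionals of the individual coordinates, which we call its **entries**.

**(3.2) Lemma.** *Let $1\le r\le n$.*

(a) *A nonzero word whose first $r-1$ coefficients vanish has at least $r$ nonzero entries.*

(b) *A nonzero functional that depends only on the first $r$ coefficients has at least $n+1-r$ nonzero entries.*

*Proof.* In (a) the polynomial has at most $n-r$ roots. In (b) the functional vanishes on the polynomials of degree less than $n-r$, and these take arbitrary values on any $n-r$ points. ∎

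From now on $\Sigma$ is the space of matrices over $\mathbb F$ with $4j$ rows and $j$ columns. Its binary dimension is $K$. A functional on $\Sigma$ is likewise viewed as a matrix of entries. An encoding $(Z,\pi)$ onto $\Sigma$ has **strength** $D$ if the following two conditions hold.

(3.3.1) If $x\in Z$, $\pi(x)\ne0$, and the *last* nonzero row of $\pi(x)$ has $t$ nonzero entries, then $|x|\ge tD$.

(3.3.2) If $v$ reads $\varphi\ne0$ and the *first* nonzero row of $\varphi$ has $t$ nonzero entries, then $|v|\ge tD$.

Since $t\le j$, the encoding of (2.2) has strength $N/(25j)$.

**(3.4) Theorem.** *Given an encoding $(Z,\pi)$ onto $\Sigma$ of strength $D$ on $X$, there is an encoding $(Z',\pi')$ onto $\Sigma$ of strength $\rho D$ on two disjoint copies of $X$, with*

$$\ker\pi\times\ker\pi\ \subseteq\ \ker\pi'\ \subseteq\ Z'\ \subseteq\ Z\times Z.$$

*Proof.* Let $x=(x^1,x^2)\in Z\times Z$. For $1\le g\le4j$, concatenate row $g$ of $\pi(x^1)$ and row $g$ of $\pi(x^2)$ to a word $y^g\in\mathbb F^{2j}$. Let $f_{g,r}$ be its $r$th coefficient. Since $\pi$ is surjective, every array $(f_{g,r})$ occurs for some $x$.

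Give the cell $(g,r)$ the **label** $\lceil\rho g\rceil-r$. We divide the cells into three kinds.

- A cell is **frozen** if $r\le2$, or if $3\le r\le2j-2$ and its label exceeds $4j$.
- A cell is **free** if $r\ge2j-1$, or if $3\le r\le2j-2$ and its label is less than 1.
- The remaining cells are **output cells**. They have $3\le r\le2j-2$ and a label in $\{1,\dots,4j\}$.

Fix a label $c\in\{1,\dots,4j\}$. Its output cells correspond to the $g$ with

$$c+2<\rho g\le c+2j-2. \tag{3.5}$$

This interval has length $\rho j$, so exactly $j$ consecutive integers $g$ satisfy (3.5). They all lie in $\{1,\dots,4j\}$, because $\rho\ge3/2$ and $c+2j-2<6j$.

Let $Z'$ consist of the $x$ for which $f_{g,r}=0$ on all frozen cells. Let row $c$ of $\pi'(x)$ list the values $f_{g,r}$ on the $j$ output cells with label $c$. Then $\pi'$ is onto $\Sigma$, and the stated inclusions hold. We verify the two conditions on the strength.

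*Proof of (3.3.1).* Let the last nonzero row of $\pi'(x)$ be row $c$, with $t$ nonzero entries. Among their cells choose $(g,r)$ with $g$ largest. By (3.5),

$$r\ge\rho g-c>2+\rho(t-1)\ge\rho t.$$

Let $g'\ge g$ be the largest index with $y^{g'}\ne0$, and consider any $r'$ with $f_{g',r'}\ne0$. The cell $(g',r')$ is not frozen. By the choice of $c$, either $r'\ge2j-1$ or its label is at most $c$. In the first case $r'>r$, and in the second $r'\ge\lceil\rho g'\rceil-c\ge r$. So by (3.2)(a) the word $y^{g'}$ has at least $r$ nonzero entries.

Say $t_i$ of them come from $\pi(x^i)$. If $t_i>0$, then $g'$ is the last nonzero row of $\pi(x^i)$, and so $|x^i|\ge t_iD$. Therefore $|x|\ge(t_1+t_2)D\ge t\rho D$.

*Proof of (3.3.2).* Let $v=(v^1,v^2)$ read $\varphi'\ne0$ in the new encoding. Let the first nonzero row of $\varphi'$ be row $c$, with $t$ nonzero entries. Among their cells choose $(g,r)$ with $g$ smallest. By (3.5), $r<\rho g+1-c\le2j-1-\rho(t-1)$, and hence

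$$2j+1-r\ge\rho t.$$

Each $v^i$ is orthogonal to $\ker\pi$, so it reads a functional $\varphi^i$. Rows $g'$ of $\varphi^1$ and $\varphi^2$ together form a functional $\psi_{g'}$ of the word $y^{g'}$. Write it in terms of coefficients as $\sum_{r'}\psi_{g',r'}(f_{g',r'})$. On $Z'$ the sum of all the $\psi_{g'}$ equals $\varphi'\circ\pi'$, and the values on the cells that are not frozen are arbitrary. So $\psi_{g',r'}$ is zero on the free cells and is the corresponding entry of $\varphi'$ on the output cells.

Now let $g'\le g$ be the smallest index with $\psi_{g'}\ne0$, and consider any $r'$ with $\psi_{g',r'}\ne0$. The cell $(g',r')$ is not free. By the choice of $c$, either $r'\le2$ or its label is at least $c$. In the first case $r'<r$, and in the second $r'\le\lceil\rho g'\rceil-c\le r$. So by (3.2)(b) the functional $\psi_{g'}$ has at least $2j+1-r$ nonzero entries.

Say $t_i$ of them belong to $\varphi^i$. If $t_i>0$, then $g'$ is the first nonzero row of $\varphi^i$, and so $|v^i|\ge t_iD$. Therefore $|v|\ge(t_1+t_2)D\ge t\rho D$. ∎

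The only properties of $|\cdot|$ used in this proof are nonnegativity and additivity over the two copies. We return to this observation in Section 6.

## 4. Matroids with Large Gap

Let $N\ge3K$. Start with an encoding $(Z_0,\pi_0)$ from (2.2) and apply (3.4) $d$ times. This produces encodings $(Z_h,\pi_h)$, $0\le h\le d$, on $N2^h$ elements, with strength

$$D_h=\frac{N\rho^h}{25j}.$$

For each $h$, the ground set of $Z_d$ is partitioned into copies of the ground set of $Z_h$. We call them **$h$-blocks**.

Put $r=\lceil j/2\rceil$ and fix a nonzero functional $\phi$ on $\mathbb F$. Define $M=M(j,N,d)$ on the ground set of $Z_d$ and one more element $e_0$ as follows. Its cycles are the vectors $(x,x_{e_0})$ such that

- $x\in Z_d$, and all rows of $\pi_d(x)$ except the first are zero;
- the coefficients of the first row satisfy $f_1=\dots=f_{r-1}=0$ and $\phi(f_r)=x_{e_0}$.

The inclusions in (3.4) give two facts about any $h$-block $B$.

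(4.1.1) Every cycle restricts on $B$ to a member of $Z_h$. So every subset of $B$ orthogonal to $Z_h$ is a cocycle.

(4.1.2) Every member of $\ker\pi_h$, placed on $B$, is a cycle. So the restriction of any cocycle to $B$ reads a functional.

**(4.2) Lemma.** *The matroid $M(j,N,d)$ has branch-width at most $N+1$. The element $e_0$ is neither a loop nor a coloop, and every circuit and every cocircuit through $e_0$ has at least $\Delta:=N\rho^d/50$ further elements.*

*Proof.* By (4.1), every block $B$ has $\kappa(B)\le K$. Every subset $X$ of a 0-block has $\kappa(X)\le|X|\le N$. Take the binary tree of blocks, refine each 0-block by an arbitrary binary tree, and attach $e_0$ at the root. This is an $(N+1,3)$-decomposition.

The coordinate $x_{e_0}$ is a nonzero linear function of the others, so $e_0$ is neither a loop nor a coloop. If $x_{e_0}=1$, then the first row is the only nonzero row of $\pi_d(x)$. By (3.2)(a) it has at least $j/2$ nonzero entries. Thus $|x|\ge jD_d/2=\Delta$.

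Let $(v,1)$ be a cocycle through $e_0$. Then $v$ reads a functional whose first row agrees with $\phi(f_r)$ on all words with $f_1=\dots=f_{r-1}=0$. That row is therefore nonzero and depends only on $f_1,\dots,f_r$. By (3.2)(b) it has at least $j+1-r\ge j/2$ nonzero entries. Thus $|v|\ge\Delta$. ∎

Since $-\log(1-u)\le2u$ for $0\le u\le1/2$, we have

$$(\rho/2)^{2d}\ge(2^d)^{-8/j}. \tag{4.3}$$

Writing $n=N2^d$, we conclude from (2.1) and (4.2) that

$$\gamma(M(j,N,d))\ \ge\ \frac{\Delta^2}{n}=\frac{n\,(\rho/2)^{2d}}{2500}\ \ge\ \frac{n^{1-8/j}}{2500}. \tag{4.4}$$

*Proof of the lower bound in (1.3).* Put $j=\big\lfloor\sqrt{k/(24\log k)}\big\rfloor$. If $j<8$, the exponent in (1.3) is negative and there is nothing to prove. The case $m\le5000$ is also trivial. Otherwise $8/j\le9\sqrt{24(\log k)/k}\le45\sqrt{(\log k)/k}$. Moreover $b\le\log 4j\le\log k$, so $6K\le k$.

If $m\le3K$, then $R_{m-1}$ has branch-width at most $k$, and (2.3) suffices. If $m>3K$, let $d$ be largest with $3K2^d\le m-1$, and put $N=\lfloor(m-1)/2^d\rfloor$. Then $3K\le N<6K$ and $m/2\le n\le m-1$. So $M(j,N,d)$ has at most $m$ elements and branch-width at most $k$, and (4.4) gives the bound. ∎

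## 5. An Upper Bound for the Gap

The upper bounds of (1.3) and (1.5) are the cases $s=3$ and $k=3$ of the following theorem, since $4\ln6<8$ and $12\ln2<9$.

**(5.1) Theorem.** *If a binary matroid $M$ has a $(k,s)$-decomposition with $s\ge3$, then $\gamma(M)\le m^{1-\varepsilon}$, where $\varepsilon=1/(4k\ln2s)$.*

We first restate the problem in terms of spans. Fix $w$ and $z$, and assume that $z$ is not a cycle, the other case being trivial. Fix $x\in Q(M)$ and put $y_e=|x_e-z_e|$. Represent $M^*$ by binary vectors $v_e$, and set $u_e=(v_e,z_e)$ and $\tau=(0,1)$. For $A\subseteq E$ let $\langle A\rangle$ be the span of the $u_e$, $e\in A$. Since $z$ is not a cycle, $\tau\in\langle E\rangle$. Define

$$\lambda=\min\{y(A)\mid\tau\in\langle A\rangle\},\qquad\mu=\min\{w(B)\mid\tau\notin\langle E\setminus B\rangle\},$$

where $y(A)$ and $w(B)$ denote sums over the indicated sets.

If $\tau\in\langle A\rangle$, then $A$ contains a cocycle, and hence a cocircuit $C$, with $|C\cap z|$ odd. Inequality (1.1) for $F=C\cap z$ gives $y(C)\ge1$. So $\lambda\ge1$.

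If $\tau\notin\langle E\setminus B\rangle$, then some functional is 1 on $\tau$ and vanishes on $\langle E\setminus B\rangle$. Its value on $u_e$ has the form $\psi(v_e)+z_e$. The vector $(\psi(v_e))_{e\in E}$ is a cycle of $M$ that agrees with $z$ outside $B$. So $\mu\ge\min_{P(M)}d$. It is therefore enough to prove

$$\lambda\mu\le m^{1-\varepsilon}\sum_{e\in E}w_ey_e. \tag{5.2}$$

For $X\subseteq E$ let $W_X$ be the intersection of $\langle X\rangle$ with the span of $\langle E\setminus X\rangle$ and $\tau$. With $r^*$ the rank function of $M^*$,

$$\dim W_X\le(r^*(X)+1)+(r^*(E\setminus X)+1)-(r^*(E)+1)=\kappa(X)+1. \tag{5.3}$$

For a subspace $U\subseteq W_X$ define

$$
\begin{aligned}
a_X(U)&=\min\{y(A)\mid A\subseteq X,\ U\subseteq\langle A\rangle\},\\
b_X(U)&=\min\{w(B)\mid B\subseteq X,\ \langle X\setminus B\rangle\cap W_X\subseteq U\}.
\end{aligned}
$$

A **staircase** for $X$ with $p$ steps is a sequence $(U_i,a_i,b_i)$, $0\le i\le p$, with

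$$0=U_0\subseteq\dots\subseteq U_p=W_X,\qquad0=a_0<\dots<a_p,\qquad b_0>\dots>b_p=0,$$

such that $a_i\ge a_X(U_i)$ and $b_i\ge b_X(U_i)$ for all $i$. Its **area** is $\sum_{i\ge1}(a_i-a_{i-1})b_{i-1}$, the area of the union of the rectangles $[0,a_i]\times[0,b_{i-1}]$. Let $\Psi(X)$ be the infimum of the areas of the staircases for $X$.

One-step staircases show that $\Psi(X)\le y(X)w(X)$. A staircase for $E$ has a step from $0$ to $W_E=\{0,\tau\}$, and the rectangle of that step has area at least $\lambda\mu$. Thus

$$\Psi(\{e\})\le w_ey_e,\qquad\Psi(E)\ge\lambda\mu. \tag{5.4}$$

If $U_{i-1}=U_i$, the two terms may be replaced by the single term $(U_i,a_{i-1},b_i)$. This removes one rectangle and leaves the others unchanged. So only staircases with at most $\dim W_X$ steps need be considered.

The next lemma turns this bound on the number of steps into a saving. Its last step is a planar case of the Minkowski inequality for coconvex bodies [14], which we prove directly.

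**(5.5) Lemma.** *Let $X$ be partitioned into sets $X_1,\dots,X_L$ with $\dim W_{X_l}\le2k-1$. Put $\theta=1-1/(2k)$. Then*

$$\Psi(X)\le(1-\theta)\sum_l\Psi(X_l)+\theta\Big(\sum_l\sqrt{\Psi(X_l)}\Big)^2.$$

*Proof.* If a vector of $W_X$ is a sum of vectors from $\langle X_1\rangle,\dots,\langle X_L\rangle$, then the $l$th summand lies in $W_{X_l}$. Hence $W_X\subseteq\sum_lW_{X_l}$. For the same reason, given subspaces $U^l\subseteq W_{X_l}$, the space $U=W_X\cap\sum_lU^l$ satisfies

$$a_X(U)\le\sum_la_{X_l}(U^l),\qquad b_X(U)\le\sum_lb_{X_l}(U^l).$$

Take a staircase for each $X_l$ with at most $2k-1$ steps, and let $S_l$ be its area. Any interleaving of their steps that respects each individual order now yields a staircase for $X$. At each moment we add the current $a$-values, add the current $b$-values, and form $U$ as above. We shall choose a good interleaving.

Consider one of the staircases, with $p\ge1$ steps and area $S$. Let $h$ be the greatest convex function on $[0,a_p]$ with $h(a_i)\le b_i$ for all $i$. Its graph is a decreasing polygonal path whose vertices are among the points $(a_i,b_i)$. Put $\alpha_i=a_i-a_{i-1}$, and let $-\sigma_i$ be the slope of $h$ on $[a_{i-1},a_i]$. Then $\sigma_1\ge\dots\ge\sigma_p>0$. With $A(\sigma)=\sum_{i:\sigma_i>\sigma}\alpha_i$, the area under $h$ is

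$$\Phi=\frac12\sum_{i,i'}\alpha_i\alpha_{i'}\min\{\sigma_i,\sigma_{i'}\}=\frac12\int_0^\infty A(\sigma)^2\,d\sigma.$$

Bounding the minimum by the geometric mean gives

$$\Phi\le\frac12\Big(\sum_i\alpha_i\sqrt{\sigma_i}\Big)^2\le\frac p2\sum_i\alpha_i^2\sigma_i.$$

Consequently

$$S\ge\sum_i\alpha_ih(a_{i-1})=\Phi+\frac12\sum_i\alpha_i^2\sigma_i\ge\Big(1+\frac1p\Big)\Phi,$$

and so $\Phi\le\theta S$. Write $A_l$ and $\Phi_l$ for these quantities in the $l$th staircase, taking them to be zero if it has no steps.

Cut each staircase into runs of steps, one run for each edge of its polygonal path. Interleave whole runs in order of nonincreasing steepness $\sigma$. The area of the result is the sum, over all pairs of steps with the first not later than the second, of the width of the first times the drop of the second.

Pairs within the $l$th staircase contribute $S_l$. Two runs from different staircases, with widths $\alpha,\alpha'$ and steepnesses $\sigma,\sigma'$, contribute $\alpha\alpha'\min\{\sigma,\sigma'\}$. So the pairs shared between staircases $l$ and $l'$ contribute

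$$\int_0^\infty A_lA_{l'}\,d\sigma\le2\sqrt{\Phi_l\Phi_{l'}}\le2\theta\sqrt{S_lS_{l'}}.$$

Summing, and letting each $S_l$ tend to $\Psi(X_l)$, proves the lemma. ∎

The saving in (5.5) is useful only for balanced partitions. We obtain these by a standard rebalancing of trees; compare Courcelle and Kanté [5]. Call $X\subseteq E$ a **cluster** if it is the set of elements in a subtree that is joined to the rest of the decomposition tree by at most two edges. By submodularity, a cluster has $\kappa(X)\le2k-2$. Hence $\dim W_X\le2k-1$ by (5.3).

**(5.6) Lemma.** *A cluster $X$ with $|X|\ge2$ can be partitioned into at most $2s$ clusters, each of size at most $|X|/2$.*

*Proof.* Let $T$ be the subtree of $X$. Choose a node $c$ such that no component of $T-c$ contains more than $|X|/2$ elements. If two edges leave $T$, at nodes $p$ and $q$, let $c'$ be the node common to the three paths joining $p,q,c$ in pairs. Otherwise let $c'=c$.

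Each component of $T-\{c,c'\}$ is left by at most two edges. This is clear if at most one edge leaves $T$. In the other case, apart from an edge to $c'$, a component is incident with at most one of the two original edges and the edges to $c$, by the choice of $c'$. The nonempty element sets of these components form the required partition, after adding $c$ or $c'$ as a singleton if it is an element. ∎

*Proof of Theorem (5.1).* Put $\omega(X)=\sum_{e\in X}w_ey_e$. We show by induction that $\Psi(X)\le|X|^{1-\varepsilon}\omega(X)$ for every nonempty cluster. For singletons this is (5.4). Otherwise partition $X$ by (5.6). Lemma (5.5), the induction hypothesis, and the Cauchy–Schwarz inequality give

$$\Psi(X)\le\Big[(1-\theta)(|X|/2)^{1-\varepsilon}+\theta\sum_l|X_l|^{1-\varepsilon}\Big]\,\omega(X).$$

By concavity, $\sum_l|X_l|^{1-\varepsilon}\le(2s)^\varepsilon|X|^{1-\varepsilon}$. So the bracket is at most $|X|^{1-\varepsilon}$ times

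$$(2s)^\varepsilon\Big(\frac{1-\theta}2+\theta\Big)=e^{1/(4k)}\Big(1-\frac1{4k}\Big)\le1.$$

This completes the induction. The case $X=E$, together with (5.4), is (5.2). ∎

## 6. Semidefinite Strengthenings of $Q(\cdot)$

For $t\ge1$, consider real linear forms $\Lambda$ on the polynomials of degree at most $2t+1$ in variables $\xi_e$, $e\in E$. We require $\Lambda(1)=1$ and the following.

(6.1.1) $\Lambda(f)=0$ whenever $f$ vanishes on all cycles of $M$.

(6.1.2) $\Lambda(q^2\ell)\ge0$ whenever $\deg q\le t$ and $\ell$ is affine and nonnegative on $Q(M)$.

Let $Q_t(M)$ be the set of the resulting vectors $(\Lambda(\xi_e))_{e\in E}$. Then $P(M)\subseteq Q_t(M)\subseteq Q(M)$. Define $\gamma_t(M)$ as $\gamma(M)$ was defined, with $Q_t(M)$ in place of $Q(M)$.

This is the Lasserre hierarchy, up to conventions for numbering the rounds [15], strengthened by (6.1.1). Because of that condition, $Q_t(M)$ also lies in the $t$th theta body of Gouveia, Laurent, Parrilo, and Thomas [11].

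*Proof of Theorem (1.6).* Fix $j\ge8$ with $8/j<\varepsilon$, put $N=3K$, and let $M=M(j,N,d)$ and $n=N2^d$. By (4.2) the branch-width is bounded in terms of $\varepsilon$.

Given $t$, let $h\ge0$ be least with $D_h>4t+2$, where $D_h=N\rho^h/(25j)$ also for $h>d$. Let $a$ be least with $\rho^a>j$. Put

$$H=h+a,\qquad p=8t\rho^{H-d}.$$

Since $D_0\ge1$, we have $\rho^h\le12t$, and so $\rho^H\le24jt$. We shall prove

$$\gamma_t(M)\ge\Delta/(pn). \tag{6.2}$$

By (4.3) the right-hand side is at least $(2^d)^{1-8/j}/(9600jt^2)$. This exceeds $m^{1-\varepsilon}/t^2$ once $d$ is large, independently of $t$.

If $p\ge1$, then (6.2) is trivial because $\Delta\le n$. So assume $p<1$, which implies $H<d$. Define a random vector $\xi$ as follows. Set $\xi_{e_0}=1$. On each $H$-block $B$ let $\xi$ equal $A_B\eta_B$, where $\eta_B$ is uniform in $Z_H$ and $A_B\in\{0,1\}$ has mean $p$. All these choices are independent.

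Let $\Lambda$ be the expectation $\mathbf E$. Take $z=\{e_0\}$, $w_{e_0}=\Delta$, and all other weights 1. By (4.2), every cycle has value at least $\Delta$, while $\mathbf E\xi$ has value at most $pn$. Thus (6.2) follows once (6.1) is verified.

We first count blocks. By the observation at the end of Section 3, Theorem (3.4) remains true from level $i$ upward if $|x|$ is replaced by the number of $i$-blocks that $x$ meets. In this measure $(Z_i,\pi_i)$ has strength $1/j$. Taking $i=h$ gives the first statement below. Taking $i=H$ and repeating the proof of (4.2) gives the second.

(6.3.1) A subset of an $H$-block that reads a nonzero functional meets at least two $h$-blocks.

(6.3.2) A cocircuit through $e_0$ meets at least $\rho^{d-H}/2=4t/p$ of the $H$-blocks.

Call a cocircuit **local** if it lies in one $H$-block and is orthogonal to $Z_H$. Every outcome of $\xi$ meets every local cocircuit evenly. Let $C$ be a cocircuit that is not local, and let $B$ be an $H$-block that it meets. Then $C\cap B$ reads a nonzero functional. Otherwise $C\cap B$ would be a cocycle by (4.1), hence equal to $C$, and $C$ would be local. In particular $|C|\ge D_H>4t+2$.

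*Proof of (6.1.1).* Write $\chi_S(\xi)=(-1)^{\sum_{e\in S}\xi_e}$. On $\{0,1\}^E$ the polynomial $f$ is a combination of the $\chi_S$ with $|S|\le2t+1$. Group the sets $S$ into classes modulo cocycles. Distinct characters of the cycle space are linearly independent, so the coefficients in each class sum to zero.

Two sets in one class differ by a cocycle with at most $4t+2$ elements. Such a cocycle is a disjoint union of local cocircuits. So the two characters agree on every outcome of $\xi$, and $f(\xi)=0$ always.

*Proof of (6.1.2).* By Farkas' lemma it suffices to treat the inequalities defining $Q(M)$. The bounds $0\le\xi_e\le1$ and the inequalities of local cocircuits hold for every outcome. So let $C$ be a cocircuit that is not local, and let $F\subseteq C$ be odd. For $Y\subseteq E$, let $\delta_Y$ be the number of elements of $C\cap Y$ on which $\xi$ differs from $F$. We must show

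$$\mathbf E[q^2\delta_E]\ge\mathbf E[q^2]. \tag{6.4}$$

Let $B$ be an $H$-block meeting $C$. We claim that

$$\mathbf E[q^2A_B\delta_B]\ge\mathbf E[q^2A_B]. \tag{6.5}$$

By (6.3.1), $C$ meets two $h$-blocks $B_1,B_2\subseteq B$. Suppose that, for some $S\subseteq B$ with $|S|\le2t$, the symmetric difference of $S$ and $C\cap B_i$ is orthogonal to $Z_H$. That symmetric difference is then a cocycle. By (4.1.2), applied to it and to $C$, the restriction of $S$ to each $h$-block reads a functional. This functional is zero, since $|S|<D_h$. So $S$ is a cocycle, and hence so is $C\cap B_i$. This contradicts the minimality of $C$.

Now condition on $A_B=1$ and on everything outside $B$. Then $q^2$ is a combination of characters $\chi_S$ with $S\subseteq B$ and $|S|\le2t$. By the preceding paragraph, $q^2\chi_{C\cap B_i}$ has conditional mean zero. Moreover

$$\delta_{B_i}\ge\tfrac12\big(1-(-1)^{\delta_{B_i}}\big),\qquad(-1)^{\delta_{B_i}}=\pm\chi_{C\cap B_i},$$

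where the sign depends only on $F$. Adding the contributions of $B_1$ and $B_2$ proves (6.5). Two cases remain.

*Case 1. $F\ne\{e_0\}$.* Choose an $H$-block $B$ that meets $F$. If $A_B=0$, then $\delta_B=|F\cap B|\ge1$. Together with (6.5) this gives (6.4).

*Case 2. $F=\{e_0\}$.* By (6.5) it suffices to show $\sum_B\mathbf E[q^2A_B]\ge\mathbf E[q^2]$, where the sum is over the $H$-blocks meeting $C$. Condition on all the $\eta_B$. Then $q$ is a polynomial of degree at most $t$ in the $A_B$. For each $B$ write

$$q=q_B'+q_B''\,\frac{A_B-p}{\sqrt{p(1-p)}},$$

with $q'_B$ and $q''_B$ independent of $A_B$. Then $\mathbf E[q^2]=\mathbf E[q_B'^2]+\mathbf E[q_B''^2]$. Using $(u+v)^2\ge u^2/2-v^2$, we get

$$\mathbf E[q^2A_B]=\mathbf E\big[(\sqrt p\,q_B'+\sqrt{1-p}\,q_B'')^2\big]\ge\frac p2\,\mathbf E[q^2]-\mathbf E[q_B''^2].$$

Expand $q$ in the orthonormal products of the normalized variables $A_B-p$. Each product has at most $t$ factors, so $\sum_B\mathbf E[q_B''^2]\le t\,\mathbf E[q^2]$. With (6.3.2) we obtain

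$$\sum_B\mathbf E[q^2A_B]\ge(2t-t)\,\mathbf E[q^2]\ge\mathbf E[q^2].$$

This proves (6.4) and the theorem. ∎

## 7. Conclusions and Extensions

The composition theorems of Grötschel and Truemper preserve exactness of $Q(\cdot)$. Once the pieces are inexact, decomposability still limits the gap, but only to $m^{1-k^{-\Theta(1)}}$ at branch-width $k$. The algorithms and the polyhedra thus behave quite differently. On the matroids of Theorem (1.6), decomposition finds a nearest cycle in polynomial time, whereas the semidefinite hierarchy needs at least $m^{(1-\varepsilon)/2}$ rounds to reach $P(M)$.

The bounds have a form that mentions no polytope. By (2.1), (4.2), and (5.1), the largest product of the sizes of a shortest circuit and a shortest cocircuit through one element, in binary matroids of branch-width at most $k$, grows as $m^{2-k^{-\Theta(1)}}$.

The two exponents in (1.3) do not coincide. We have not determined where between $1/k$ and $\sqrt{(\log k)/k}$ the true saving lies. We also do not know whether every proper minor-closed class of binary matroids has gap $O(m^{1-\varepsilon})$ for some $\varepsilon>0$. Theorem (1.3) shows that no single $\varepsilon$ can serve for all such classes.
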